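# How Far Can Kronecker Preconditioning Extend Batch Size Scaling? A Width Barrier in Linearized Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The noisy quadratic model explains why preconditioning raises the critical batch size by treating the preconditioner as a power of the Hessian. We compute what Kronecker-factored preconditioners actually do at finite width. We study fully connected networks of width $m$ and fixed depth, with any Lipschitz non-affine activation, linearized at Gaussian initialization. The inputs have independent sign coordinates with variances proportional to $1/i$.

For every preconditioner in a monotone class that includes K-FAC and Shampoo with stationary factors and damping at least $1/m$, one formula gives the top $m^{2-\varepsilon}$ eigenvalues of the preconditioned Hessian up to factors $m^{o(1)}$. The formula leads to a width barrier. With stable learning rates, no member of the class learns a random target from an $n$-dimensional space with a near-optimal number of examples at batch sizes beyond about $m$, or $\sqrt{nm}$ with momentum. On explicit polynomial targets with $m\le n\le m^{2-\varepsilon}$, and up to arbitrarily small powers of $m$, inverting the activation factor alone attains this limit, while damped Gauss–Newton scales up to $n$. Finally, for input dimension $m$, we construct a Kronecker preconditioner outside the class that scales up to $m^{3/2}$ on a family of quadratic targets.

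## 1 Introduction

Larger batches shorten training only up to a critical batch size, which depends on the optimizer. Zhang et al. (2019a) found that K-FAC had the largest critical batch size among the optimizers they tested. They explained this with a noisy quadratic model (NQM) that has three ingredients: Hessian eigenvalues $1/i$, gradient noise with covariance equal to the Hessian $H$, and a preconditioner $H^p$.

The NQM does not say which $p$, if any, describes a practical optimizer. It therefore cannot say how much of the benefit of exact second-order optimization is available at the cost of K-FAC. In a nonlinear network, the activations and the backpropagated signals are strongly dependent, and K-FAC ignores this dependence. Width also matters. A layer has about $m^2$ parameters, but each Kronecker factor has only about $m$ eigenvalues, and an infinite-width limit hides this difference.

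We answer the question for deep networks linearized at random initialization, with sign inputs whose variances decay as $1/i$, and with true mini-batch noise. Section 3.1 gives the assumptions. The rates below hold up to arbitrarily small powers of $m$.

1. We determine the preconditioned spectrum, almost down to the number of parameters, for every monotone function of the two Kronecker factors damped by at least $1/m$ (Theorem 1). The $1/i$ spectrum of the NQM is a special case.
2. We prove that with stable learning rates and no momentum, no choice of exponents, damping, layerwise learning rates, schedules or averaging within this class is sample-optimal beyond batch size $m$ (Theorem 2).
3. For the standard members of the class, we find the number of steps at every batch size on explicit polynomial targets, with and without momentum (Theorem 3). One-sided inversion attains the barrier. Gauss–Newton passes it once the target dimension exceeds $m$.
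4. We show that Kronecker structure alone does not force the barrier. For input dimension $m$, different factors reach batch size $m^{3/2}$ on a space of quadratic targets (Theorem 4).

## 2 Related Work

Shallue et al. (2018) and McCandlish et al. (2018) measured critical batch sizes. Ma et al. (2019) reported that K-FAC also loses efficiency at large batches. Abreu et al. (2025) found that full Gauss–Newton tolerates larger batches than SOAP and Muon, and Dang et al. (2026) found that optimizer rankings change with batch size. Recent analyses of momentum (Morwani et al., 2026; Wang et al., 2026) take the spectrum as given.

K-FAC (Martens and Grosse, 2015) and Shampoo (Gupta et al., 2018) precondition each layer by a Kronecker product. The K-FAC factorization is exact for deep linear networks (Bernacchia et al., 2018). For nonlinear networks, Zhang et al. (2019b) and Karakida and Osawa (2020) proved fast convergence on a finite training set when the width far exceeds the number of examples. The latter is the closest earlier work. It writes the K-FAC kernel as an entrywise product of whitened forward and backward kernels, which is also our starting point. In their regime the hidden-layer product is a multiple of the identity on the training set. We treat fresh data and finite width, where it is far from one. Benzing (2022) argued from experiments that K-FAC owes its performance to the activation factor, and proposed the one-sided method FOOF.

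Several of our tools are borrowed. Limiting kernels and their Hermite expansions follow Daniely et al. (2016) and Jacot et al. (2018). Gaussian conditioning of the backward pass appears in Arora et al. (2019). Yang and Salman (2019) diagonalized neural kernels on the Boolean cube, and Mei et al. (2022) applied hypercontractivity to random features. Paquette et al. (2026) studied power-law spectra of random features without preconditioning.

## 3 Analysis of Kronecker Preconditioning

### 3.1 Problem Setup

**Inputs.** Fix $\vartheta\in(0,1]$ and let $m^\vartheta\le D\le m$. The input $x\in\mathbb R^D$ has coordinates $x_i=\sqrt{c_i}\,z_i$, where the $z_i$ are independent uniform signs, $c_i\propto1/i$ and $\sum_ic_i=1$. The characters $\chi_\gamma=\prod_{i\in\gamma}z_i$ form an orthonormal basis of $L^2$.

**Network.** There are $L\ge2$ hidden layers of width $m$. The activation $\sigma$ is Lipschitz and not affine, as are ReLU, GELU and tanh. Set
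$$a_0=(1,x),\qquad h_l=W_la_{l-1},\qquad a_l=\big(1,\sigma(h_l)/\sqrt m\big),\qquad f=h_{L+1}\in\mathbb R .$$
All weights are independent $\mathcal N(0,1)$. With $s_l=\partial f/\partial h_l$ we have $\nabla_{W_l}f=s_la_{l-1}^\top$. The Kronecker factors are $A_l=\mathbb E_x[a_{l-1}a_{l-1}^\top]$ and $S_l=\mathbb E_x[s_ls_l^\top]$.

**Training.** We train the linear model $\langle\theta,\nabla f(x)\rangle$ with the squared loss. Its Hessian is $H=\mathbb E_x[\nabla f\nabla f^\top]$.

The target $f^*$ is an isotropic centered Gaussian element of an $n$-dimensional space $V\subset L^2$, with $\mathbb E\|f^*\|^2=1$. Labels are $f^*(x)+\xi$ with $\xi\sim\mathcal N(0,1)$. If $G_t$ is the average gradient on $B$ fresh examples, the update is
$$\theta_{t+1}=\theta_t-\alpha P^{-1}G_t+\beta(\theta_t-\theta_{t-1}),\qquad\theta_{-1}=\theta_0=0 .$$
Here $P^{-1}$ may be any positive semidefinite matrix. The nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $P^{-1}H$ are those of the integral operator on $L^2$ with kernel
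$$K(x,x')=\nabla f(x)^\top P^{-1}\nabla f(x').$$
When $P$ is block diagonal, $K=\sum_lK_l$ with one term for each weight matrix.

The residual is $r_t=\langle\theta_t,\nabla f\rangle-f^*$. The risk is $\mathbb E\|r_t\|^2$, averaged over the target and the data. Let $T_0(B)$ be the fewest steps that reach risk $0.01$ with $\beta=0$, and let $T_1(B)$ be the same with $\beta\in[0,1)$ tuned. In both cases $\alpha$ is tuned over the stable range $0<\alpha\lambda_1\le2(1+\beta)$.

**Preconditioners.** A *rule* is a function $\varphi:(0,\infty)^2\to(0,\infty)$ such that, in each argument, $\varphi(\mu,\nu)$ is nonincreasing and $\mu\nu\varphi(\mu,\nu)$ is nondecreasing. A rule thus takes larger steps in flatter directions without reversing their order. It may depend on $m$.

A layer *uses* $\varphi$ if $P^{-1}$ multiplies the product of eigenvectors of $A_l$ and $S_l$, with eigenvalues $\mu$ and $\nu$, by
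$$\varphi(\mu+1/m,\ \nu+1/m).$$
The damping floor $1/m$ has the order of the mean eigenvalue of a hidden factor. We also allow any $P^{-1}$ within a fixed constant factor of this one in the semidefinite order.

The rule $(\mu\nu)^{-q}$ gives SGD at $q=0$ and K-FAC at $q=1$. At $q=1/4$ or $1/2$ it covers Shampoo with stationary label-noise statistics (Appendix A). Extra damping and unequal exponents in $[0,1]$ also give rules.

**Conventions.** We let $m\to\infty$ with $L,\sigma,\vartheta$ fixed. We write $X\lesssim Y$ if, for every $\varepsilon>0$, the inequality $X\le m^\varepsilon Y$ holds with probability tending to one over the weights. The event must hold simultaneously for all rules, indices, target spaces and batch sizes concerned. We write $X\approx Y$ if both $X\lesssim Y$ and $Y\lesssim X$. Constants $C$ do not depend on $m$.

### 3.2 One Formula Gives the Spectrum of Every Rule

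Put $\psi(N,R)=\varphi(1/N,1/R)/(NR)$. For $1\le n\le m^2$ define
$$\Lambda(n)=\max_{\substack{1\le N,R\le m\\ NR\ge n}}\ \psi(N,R)\,\min\Big\{N,\ R,\ \sqrt{NR/n}\Big\}.\tag{1}$$

**Theorem 1.** *Fix $\varepsilon>0$. If layer $l$ uses $\varphi$, then $\lambda_n(K_l)\lesssim\Lambda(n)$ for all $n\le m^2$. If also $2\le l\le L$, then $\lambda_n(K_l)\approx\Lambda(n)$ for all $n\le m^{2-\varepsilon}$. When every layer uses $\varphi$, both conclusions hold for $\lambda_n(P^{-1}H)$.*

The proof is in Appendix B. To interpret the formula, suppose first that the forward and backward signals were independent. The product of the $N$th forward mode and the $R$th backward mode would then have eigenvalue about $\psi(N,R)$. In fact both signals contain nearly the same low-order polynomials. A character $\chi_\gamma\chi_{\gamma'}$ therefore has many representations $(\chi_\gamma\chi_\eta)(\chi_{\gamma'}\chi_\eta)$, and the optimizer steps along each of them. The minimum in (1) counts these representations.

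For $\varphi=(\mu\nu)^{-q}$ the maximum is attained with $N=R$, which gives
$$\lambda_n(P^{-1}H)\approx\begin{cases}n^{-(1-q)},&0\le q\le1/2,\\ m^{2q-1}\,n^{-1/2},&1/2\le q\le1.\end{cases}\tag{2}$$
At $q=0$ this is the $1/i$ spectrum of the NQM. It extends to almost $m^2$ eigenvalues, although the input may have only $m^\vartheta$ coordinates. For general $q$, the normalized spectrum is that of the NQM with $p=\min\{q,1/2\}$. Rules that treat the two factors differently need not correspond to any single $p$.

### 3.3 Width Limits Perfect Scaling

Every algorithm needs at least $99n$ examples (Appendix C). The next theorem limits the batch size at which this bound can be approached.

**Theorem 2.** *Let each layer use its own rule, and hence its own learning rate. Then $\operatorname{tr}K\lesssim m\,\lambda_1(K)$. For every $n$-dimensional target space and every $B$,*
$$T_0(B)\gtrsim\frac nm+\frac nB,\qquad T_1(B)\gtrsim\sqrt{\frac nm}+\frac nB .$$
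*The bound without momentum also holds if the rules and learning rates vary with time, subject to $\alpha_t\lambda_1(K_t)\le2$, and the output is a convex combination of the iterates. The schedule and the averaging weights must be fixed before the target and data are drawn.*

*All of this also holds for $P=(\operatorname{diag}H+\lambda I)^{1/2}$, with $\lambda>0$ and the diagonal taken in any orthonormal basis.*

See Appendix D for the proof. Using about $n$ examples thus forces $B\lesssim m$ without momentum and $B\lesssim\sqrt{nm}$ with it. The last sentence covers the stationary idealizations of Adam and SOAP.

### 3.4 One-Sided Preconditioning Attains the Limit

Fix an integer $J>1/\vartheta$ and let $k=\lceil m^{1/J}\rceil$. Divide the first $2Jk$ coordinates into consecutive groups of size $k$. For $0\le j\le2J-2$, let $V_j$ be spanned by the characters that take one coordinate from each of the first $j$ groups. Its dimension is $n=k^j$. Define
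$$\kappa_n=\frac{\Lambda(1)}{\Lambda(n)},\qquad d_n=\max_{n\le i\le m^2}\ i\,\frac{\Lambda(i)^2}{\Lambda(n)^2}.$$

**Theorem 3.** *Let every layer use the same rule. For every target space of dimension $n\le m^2$,*
$$T_0(B)\gtrsim\kappa_n+n/B,\qquad T_1(B)\gtrsim\sqrt{\kappa_n}+n/B .$$
*For $V=V_j$,*
$$T_0(B)\lesssim k^{20}\,(\kappa_n+d_n/B),\qquad T_1(B)\lesssim k^{20}\,(\sqrt{\kappa_n}+d_n/B).$$
*The same bounds hold for damped Gauss–Newton, $P=H+I/n$, with $\kappa_n=1$ and $d_n=n$.*

The proof is in Appendix E. For large $J$, the factor $k^{20}$ is an arbitrarily small power of $m$. Every row of Table 1 has $d_n\approx n$, so the bounds match up to that factor. The critical batch size is the value of $B$ at which the two terms are equal.

| Preconditioner | $\kappa_n$ | Critical batch size | With momentum |
|---|---|---|---|
| None | $n$ | $1$ | $n^{1/2}$ |
| $(\mu\nu)^{-1/4}$ (Shampoo) | $n^{3/4}$ | $n^{1/4}$ | $n^{5/8}$ |
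| $(\mu\nu)^{-q}$, $\frac12\le q\le1$ (includes K-FAC) | $n^{1/2}$ | $n^{1/2}$ | $n^{3/4}$ |
| $\mu^{-1/2}$ (one-sided root) | $n/\sqrt M$ | $\sqrt M$ | $n^{1/2}M^{1/4}$ |
| $(\mu+1/M)^{-1}$ (one-sided inverse) | $n/M$ | $M$ | $\sqrt{nM}$ |
| Damped Gauss–Newton | $1$ | $n$ | $n$ |

**Table 1.** Consequences of Theorem 3 on $V_j$, with $M=\min\{n,m\}$.

By Theorem 2, the one-sided inverse has the optimal exponent in the class at every batch size. It matches Gauss–Newton while $n\le m$. For larger $n$, at large batches and without momentum, it needs about $n/m$ times as many steps.

### 3.5 Other Kronecker Factors Can Pass the Barrier

The barrier arises because the two factors amplify the same functions. It can be passed by making them respond to disjoint sets of input coordinates.

**Theorem 4.** *Let $D=m$ and $V=\operatorname{span}\{z_iz_j: m/2<i\le m,\ j\le\sqrt m\}$, so that $n\approx m^{3/2}$. There is a matrix $P^{-1}$, equal to a single positive semidefinite Kronecker product on the first layer and zero elsewhere, for which*
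$$T_0(B)\approx1+n/B .$$
*It depends on the weights and on $V$, but not on $f^*$.*

The construction is in Appendix F. On the same problem, every preconditioner of Theorem 2 has $T_0(B)\gtrsim\sqrt m$ at all batch sizes.

## 4 Comparison With Published Experiments

We ran no experiments, and our theorems do not cover feature learning, so these comparisons are qualitative.

Meterez et al. (2026) fit a tail exponent of about $0.96$ to Gauss–Newton spectra of language models. Equation (2) gives $1$.

Benzing (2022) found that dropping the backward factor often improves K-FAC. Eschenhagen et al. (2026) found that one-sided Shampoo with exponent $1/2$ falls short of its two-sided counterpart. Table 1 is consistent with both findings. One side is better at exponent $1$, and two sides are better at exponent $1/2$ once $n>m$.

## 5 Conclusion

For the linearized networks studied here, the free exponent of the NQM can be replaced by an explicit formula. Standard Kronecker preconditioners without momentum scale perfectly at most up to the width. Gauss–Newton can scale almost up to the number of parameters. Theorem 4 shows that other Kronecker factors can close part of this gap on some targets.

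We have not determined the best batch size over all Kronecker products. Other input distributions, damping far below $1/m$, and trained weights also remain open.

## A Forward and Backward Kernels

We identify a kernel $U$ with the operator $(Ug)(x)=\mathbb E_{x'}U(x,x')g(x')$. We write $U\circ U'$ for the pointwise product and $g^{\otimes2}$ for the kernel $g(x)g(x')$. The norm $\|U\|_p$ is the $L^p$ norm over two independent inputs, so $\|U\|_2$ is the Hilbert–Schmidt norm.

We use two standard facts.

- **Schur product theorem.** The product $\circ$ is monotone on positive semidefinite kernels. Testing pointwise powers against the constant function shows that $0\preceq U\preceq U'$ implies $\|U\|_p\le\|U'\|_p$ for even $p$.
- **Bonami's inequality** (O'Donnell, 2014, Theorem 9.21). A polynomial $g$ of degree at most $b$ in independent signs satisfies $\|g\|_p\le(p-1)^{b/2}\|g\|_2$ for $p\ge2$.

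In this appendix $t=\langle x,x'\rangle=\sum_ic_iz_iz_i'$. For every fixed $\eta\in(0,1)$,
$$\Pr(|t|>\eta)\ \text{ decays faster than every power of }m.\tag{3}$$
Indeed, the first $i_0=\lfloor D^{\eta/4}\rfloor$ terms contribute at most $\eta/2$ for large $m$. The others have $\sum c_i^2\le1/i_0$, so Hoeffding's inequality gives the bound $2e^{-\eta^2i_0/8}$.

Let $K_l^A(x,x')=\langle a_{l-1}(x),a_{l-1}(x')\rangle$ and $K_l^S(x,x')=\langle s_l(x),s_l(x')\rangle$. We call these the *signal kernels*. Their limits are defined by $u_1^A=1+t$, $u_{L+1}^S=1$ and
$$u_{l+1}^A(t)=1+\mathbb E\,\sigma(g)\sigma(g'),\qquad u_l^S(t)=u_{l+1}^S(t)\,\mathbb E\,\sigma'(g)\sigma'(g').$$
Here $g,g'$ are centered Gaussians with variance $u_l^A(1)$ and covariance $u_l^A(t)$.

By the Hermite expansion, each expectation is a power series in $u_l^A(t)/u_l^A(1)$ with nonnegative summable coefficients. Infinitely many of these are positive, because neither $\sigma$ nor $\sigma'$ is a polynomial. By induction, $u_l^A$ has positive constant and linear coefficients. Hence all the limits have nonnegative summable Taylor coefficients, and every coefficient of $u_l^A$ ($l\ge2$) and of $u_l^S$ ($l\le L$) is positive.

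**Lemma 1.** *Let $G$ be a signal kernel with limit $u$. With probability tending to one, $\sup_xG(x,x)\le C$. For every fixed $p$, $\|G-u(t)\|_p\lesssim m^{-1/2}$.*

*Proof.* The backward recursion is $s_{L+1}=1$ and
$$s_l=m^{-1/2}\,\sigma'(h_l)\odot\bar W_{l+1}^\top s_{l+1},$$
where $\bar W$ omits the bias column. The norms $\|W_l\|/\sqrt m$ have bounded moments and are at most $3$ with probability tending to one. This proves the first claim, and it bounds all moments of $G(x,x')$.

By (3) and Markov's inequality, it now suffices to prove $G(x,x')=u(t)+O(m^{-1/2})$ uniformly over fixed pairs with $|t|\le1/2$. In this proof, $O(\cdot)$ refers to every fixed moment over the weights. We prove the estimate for the whole $2\times2$ Gram matrix of the signals at $x$ and $x'$.

*Forward pass.* Since $|u_l^A(t)|\le u_l^A(1/2)<u_l^A(1)$, the limiting forward Gram matrices $\Sigma_0$ lie in a compact set of positive definite matrices. Let $\phi:\mathbb R^2\to\mathbb R$ be measurable with at most quadratic growth. The map $\Phi(\Sigma)=\mathbb E\,\phi(\mathcal N(0,\Sigma))$ is smooth on positive definite matrices and grows at most linearly. Hence $|\Phi(\Sigma)-\Phi(\Sigma_0)|\le C\|\Sigma-\Sigma_0\|$ for all $\Sigma\succeq0$.

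Given the lower layers, the $m$ pairs $(h_{l,i}(x),h_{l,i}(x'))$ are independent $\mathcal N(0,\Sigma)$, where $\Sigma$ is the Gram matrix of $a_{l-1}$. The Marcinkiewicz–Zygmund inequality and induction on $l$ give
$$\frac1m\sum_i\phi\big(h_{l,i}(x),h_{l,i}(x')\big)=\Phi(\Sigma_0)+O(m^{-1/2}).\tag{4}$$
Taking $\phi$ to be a product of two values of $\sigma$ closes the induction.

*Backward pass.* Let $\Pi$ project onto $\operatorname{span}\{a_l(x),a_l(x')\}$. Let $W'$ be an independent copy of $W_{l+1}$, and put $\tilde W=W_{l+1}(I-\Pi)+W'\Pi$. Condition on $W_{l+1}\Pi$ and on all other layers. This fixes $h_l$ and $s_{l+1}$ at both inputs, while $\tilde W$ remains standard Gaussian. We have
$$W_{l+1}^\top s_{l+1}=\tilde W^\top s_{l+1}+\Pi(W_{l+1}-W')^\top s_{l+1}.$$

The last term has norm $O(1)$. For $l=L$ it is a Gaussian vector projected onto two dimensions. For $l<L$, write $s_{l+1}=Zw/\sqrt m$, where $w=\bar W_{L+1}^\top$ and $\|Z\|=O(1)$. The vector $w$ is independent of $Z,\Pi,W_{l+1},W'$. Given these, the term is Gaussian in two dimensions, with covariance of norm at most $\|W_{l+1}-W'\|^2\|Z\|^2/m$.

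Replacing $W_{l+1}$ by $\tilde W$ therefore changes $s_l$ by $O(m^{-1/2})$ in norm. After the replacement, the inner product is an average of $m$ conditionally independent terms, so
$$K_l^S(x,x')=K_{l+1}^S(x,x')\cdot\frac1m\sum_i\sigma'(h_{l,i}(x))\,\sigma'(h_{l,i}(x'))+O(m^{-1/2}).$$
The same holds for the diagonal entries. Apply (4) and induct downward. ∎

**Lemma 2.** *Let $G$ be a signal kernel and $1\le N\le m$. If $0\preceq U\preceq I$ and $U\preceq2NG$, then $\sup_xU(x,x)\le CN$, and $\|U\|_p\lesssim\sqrt N$ for every fixed even $p$.*

*Proof.* The first claim follows from Lemma 1. It gives $\|U\|_2^2\le\operatorname{tr}U\le CN$.

Fix $\varepsilon>0$, let $b=\lceil\varepsilon\log m\rceil$, and let $\Pi$ project onto the characters of degree at most $b$. Then
$$U\preceq2\Pi U\Pi+4N\,\Pi^\perp G\Pi^\perp .$$
The kernel $\Pi U\Pi$ has degree at most $2b$ in $(z,z')$, so $\|\Pi U\Pi\|_p\le Cp^b\sqrt N$.

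Bonami's inequality also shows that $\Pi^\perp$ has norm at most $2p^{b/2}$ on $L^p$. Moreover, $\Pi^\perp$ annihilates the degree-$b$ Taylor polynomial of $u(t)$. Hence
$$\|\Pi^\perp G\Pi^\perp\|_p\le4p^b\big(\|G-u(t)\|_p+u(1)\|t^{b+1}\|_p\big).$$
By (3) with $\eta=e^{-1/\varepsilon}$, we have $\|t^{b+1}\|_p\le2/m$ for large $m$. Thus $\|U\|_p\lesssim p^b(\sqrt N+N/\sqrt m)$. Since $p^b\le p\,m^{\varepsilon\log p}$ and $\varepsilon$ is arbitrary, the claim follows. ∎

**Lemma 3.** *Let $G$ be a signal kernel with limit $u$. Let $\Gamma$ consist of $N\le m$ characters of a fixed degree at which $u$ has a positive Taylor coefficient. Suppose $\prod_{i\in\gamma}c_i\gtrsim1/N$ on $\Gamma$. Then there is $w\gtrsim1/N$ such that the spectral projection $Q=\mathbf 1[G\ge w/2]$ satisfies*
$$\sup_xQ(x,x)\lesssim N,\qquad\sum_{\gamma\in\Gamma}\|(I-Q)\chi_\gamma\|^2\lesssim N^2/m .$$

*Proof.* Expanding the powers of $t$ gives $u(t)=\sum_\gamma\hat u(\gamma)\chi_\gamma^{\otimes2}$, and all terms in the expansion have nonnegative coefficients. Thus $w=\min_\Gamma\hat u(\gamma)\gtrsim1/N$. The first bound follows from $Q\preceq2G/w$.

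Let $\Delta=G-u(t)$, so that $(G-\hat u(\gamma))\chi_\gamma=\Delta\chi_\gamma$. On the range of $I-Q$, the eigenvalues of $G$ are at least $w/2$ away from $\hat u(\gamma)$. Hence $\|(I-Q)\chi_\gamma\|\le2\|\Delta\chi_\gamma\|/w$. Sum the squares and use $\|\Delta\|_2^2\lesssim1/m$. ∎

**Shampoo's factors.** Under pure label noise, these are proportional to $\mathbb E[\|a\|^2ss^\top]$ and $\mathbb E[\|s\|^2aa^\top]$. We have $1\le\|a\|^2\le C$ and $\|s\|^2\le C$. The diagonal estimate in the proof of Lemma 1 gives $\|s\|^2\ge u^S(1)/2$ outside a set of inputs of probability $\lesssim m^{-2}$. After adding $I/m$, the two matrices are therefore within constant factors of $S+I/m$ and $A+I/m$. Powers in $[0,1]$ and Kronecker products preserve such comparisons.

## B Proof of Theorem 1

By the definition of a rule, $\psi$ is nonincreasing and $NR\,\psi(N,R)$ is nondecreasing in each argument. It follows that
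$$\Lambda(n)\text{ is nonincreasing},\qquad n\Lambda(n)\text{ is nondecreasing},\qquad\psi(N,R)\le\Lambda(NR).\tag{5}$$
Only the middle claim needs an argument. Let $(N,R)$ be optimal for $n$, and let $n\le n'\le m^2$. Enlarge $N$ and $R$ until their product is $\max\{NR,n'\}=vNR$, where $1\le v\le n'/n$. Then $\psi$ is multiplied by at least $1/v$, and the minimum in (1) by at least $\sqrt{vn/n'}$. The product of these factors is at least $n/n'$.

Let $(\mu_i,f_i)$ and $(\nu_j,g_j)$ be the nonzero eigenpairs of $K_l^A$ and $K_l^S$. Put $\hat\mu_i=\mu_i+1/m$ and $\hat\nu_j=\nu_j+1/m$. Up to the permitted constant factor,
$$K_l=\sum_{i,j}\mu_i\nu_j\,\varphi(\hat\mu_i,\hat\nu_j)\,(f_ig_j)^{\otimes2}.\tag{6}$$

### B.1 Upper Bound

Assign $i$ to the largest power of two $N\le\max\{1,1/\hat\mu_i\}$. Then $N\le m$ and $1/(2N)<\hat\mu_i\le C/N$. Let $U_N$ be the sum of $(\mu_i/\hat\mu_i)f_i^{\otimes2}$ over this class. It satisfies the hypotheses of Lemma 2.

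Its rank is at most $CN$. For $N\le m/4$, this holds because $\mu_i>1/(4N)$ and $\sum_i\mu_i\le C$. For larger $N$, the rank is at most $m+1$.

Define $U_R'$ from the backward kernel in the same way. By (6),
$$K_l\preceq C\sum_{N,R}\psi(N,R)\,U_N\circ U_R' .\tag{7}$$
Each product has three properties.

1. Its rank is at most $CNR$.
2. Its operator norm is at most $C\min\{N,R\}$. To see this, write $U_R'=\sum_j\tilde g_j^{\otimes2}$. For any $g$,
$$\langle g,(U_N\circ U_R')g\rangle=\sum_j\langle g\tilde g_j,U_N(g\tilde g_j)\rangle\le\mathbb E[g^2U_R'(x,x)]\le CR\|g\|^2 .$$
The bound with $N$ is symmetric.
3. For every fixed $p$, $\|U_N\circ U_R'\|_p\lesssim\sqrt{NR}$, by Hölder's inequality and Lemma 2.

The $i$th eigenvalue of the product is therefore $\lesssim\min\{N,R,\sqrt{NR/i}\}$, and it vanishes for $i>CNR$.

The sum (7) has $M_0=O(\log^2m)$ terms. By Weyl's inequality, $\lambda_n(K_l)$ is at most the sum of their $i$th eigenvalues, where $i=\lceil n/M_0\rceil$. Each nonzero contribution is $\lesssim\Lambda(\max\{1,i/C\})\lesssim\Lambda(n)$, by (5). The same argument applies to the sum over all layers.

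### B.2 Lower Bound

The next lemma locates the eigenfunctions as well as the eigenvalues. We use $J,k,V_j$ from Section 3.4.

**Lemma 4.** *Suppose layer $l$ uses $\varphi$, with $2\le l\le L$, and let $K\succeq K_l$. Put $n=k^j$, $\tau=k^{-10}\Lambda(n)$ and $E=\mathbf 1[K<\tau]$. Then $\operatorname{tr}(\Pi_{V_j}E)\lesssim n/k$.*

*Proof.* **Rounding.** We first find integers $j_1,j_2,j_3\ge0$ with $j_1+j_2=j$ such that $N=k^{j_1+j_3}$ and $R=k^{j_2+j_3}$ satisfy
$$N,R\le k^{J-1},\qquad k^{j_3}\psi(N,R)\ge k^{-8}\Lambda(n).\tag{8}$$

Let $(k^{y_1},k^{y_2})$ attain (1), and let $k^{y_3}$ be the minimum appearing there. Then $0\le y_3\le y_1,y_2\le J$ and $y_1+y_2-2y_3\ge j$. Consider the two integers
$$\min\{\lceil y_i-y_3\rceil+1,\ J-1\},\qquad i=1,2 .$$
Their sum is at least $j$, whether neither, one or both equal $J-1$. Choose $j_1,j_2$ no larger than them with sum $j$, and put $j_3=\max\{0,\lfloor y_3\rfloor-3\}$. Then $j_i+j_3\le\min\{y_i+2,J-1\}$ and $j_3\ge y_3-4$. The two monotonicity properties of $\psi$ give (8).

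**Approximating the target characters.** Let $\gamma$, $\gamma'$ and $\eta$ range over the choices of one coordinate per group from the first $j_1$ groups, the next $j_2$ groups and the next $j_3$ groups, respectively. Every coordinate involved has $c_i\gtrsim1/k$.

Apply Lemma 3 to $K_l^A$ and the $N$ characters $\chi_{\gamma\cup\eta}$, obtaining $Q$. Apply it to $K_l^S$ and the $R$ characters $\chi_{\gamma'\cup\eta}$, obtaining $Q'$. On the ranges of these projections, $\mu_i\gtrsim1/N\ge1/m$ and $\nu_j\gtrsim1/R\ge1/m$. Thus (6) gives
$$K\succeq\tilde\psi\;Q\circ Q'\quad\text{for some }\tilde\psi\gtrsim\psi(N,R).\tag{9}$$

Define
$$g_{\gamma\gamma'}=k^{-j_3}\sum_\eta(Q\chi_{\gamma\cup\eta})(Q'\chi_{\gamma'\cup\eta}).$$
Since $\chi_\eta^2=1$,
$$g_{\gamma\gamma'}-\chi_{\gamma\cup\gamma'}=k^{-j_3}\sum_\eta\Big[\big((Q-I)\chi_{\gamma\cup\eta}\big)\,Q'\chi_{\gamma'\cup\eta}+\chi_{\gamma\cup\eta}\,(Q'-I)\chi_{\gamma'\cup\eta}\Big].$$
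Apply Cauchy–Schwarz in $\eta$ at each input, and sum over $\gamma,\gamma'$. Bessel's inequality gives $\sum_{\gamma',\eta}(Q'\chi_{\gamma'\cup\eta})(x)^2\le Q'(x,x)\lesssim R$. Lemma 3 then yields
$$\sum_{\gamma,\gamma'}\|g_{\gamma\gamma'}-\chi_{\gamma\cup\gamma'}\|^2\lesssim k^{-2j_3}\,\frac{N^2R+NR^2}{m}=n\,\frac{N+R}m\lesssim\frac nk .\tag{10}$$

**The approximants have little mass below $\tau$.** The kernel $Q\circ Q'$ is the sum of $(Q\chi\cdot Q'\chi')^{\otimes2}$ over all pairs of characters. By Cauchy–Schwarz and (9), every function $e$ satisfies
$$\langle e,g_{\gamma\gamma'}\rangle^2\le k^{-j_3}\langle e,(Q\circ Q')e\rangle\le\frac{\langle e,Ke\rangle}{k^{j_3}\tilde\psi}.$$
Taking $e=Eg_{\gamma\gamma'}$ and using (8) gives $\|Eg_{\gamma\gamma'}\|^2\le\tau/(k^{j_3}\tilde\psi)\lesssim k^{-2}$. The characters $\chi_{\gamma\cup\gamma'}$ form an orthonormal basis of $V_j$, so this bound and (10) prove the lemma. ∎

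Now let $n\le m^{2-\varepsilon}$ and $J>\max\{2/\varepsilon,1/\vartheta\}$. Let $k^j$ be the least power of $k$ that is at least $2n$. Then $j\le2J-2$ for large $m$. By Lemma 4, $I-E$ has rank at least $k^j/2\ge n$. Using (5),
$$\lambda_n(K)\ge k^{-10}\Lambda(k^j)\ge\tfrac12k^{-11}\Lambda(n).$$
Since $J$ can be arbitrarily large, Theorem 1 follows. ∎

## C Dynamics of Mini-Batch SGD With Momentum

In function space the update reads
$$r_{t+1}=r_t-\alpha(Kr_t+\zeta_t)+\beta(r_t-r_{t-1}),$$
$$\zeta_t=\frac1B\sum_{b=1}^B\big(r_t(x_b)-\xi_b\big)K(\cdot,x_b)-Kr_t .$$
Given $f^*$, the $\zeta_t$ are martingale differences.

Let the polynomials $\pi_t(y)$ and $e_t(y)$ solve $X_{t+1}=(1+\beta-y)X_t-\beta X_{t-1}$, with $\pi_{-1}=\pi_0=1$ and with $e_0=0$, $e_1=1$. Then
$$r_t=-\pi_t(\alpha K)f^*-\alpha\sum_{s<t}e_{t-s}(\alpha K)\zeta_s .\tag{11}$$

**Lemma 5.** *Any estimator with risk at most $0.01$ uses at least $99n$ examples. If $\lambda_{\lfloor n/2\rfloor+1}(K)\le\lambda_1(K)/\kappa$, then $T_0\ge\kappa/8$ and $T_1\ge\sqrt{\kappa/8}$.*

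*Proof.* Let $X$ be the design matrix of $N$ examples in an orthonormal basis of $V$. The Bayes risk is $\mathbb E\operatorname{tr}(nI+X^\top X)^{-1}$. By convexity this is at least $n/(n+N)$, which proves the first claim.

For the second, note that $\pi_{t-1}-\pi_t=y\sum_{s<t}\beta^{t-1-s}\pi_s$. By induction, $\pi_T(y)\ge1/2$ if $yT^2\le1/2$, or if $\beta=0$ and $yT\le1/2$.

Outside the top $\lfloor n/2\rfloor$ eigenvectors we have $y=\alpha\lambda\le4/\kappa$, and this subspace carries at least half of the trace of $\Pi_V$. If $T$ is below the stated bound, (11) shows that the risk is at least $n^{-1}\operatorname{tr}(\Pi_V\pi_T(\alpha K)^2)\ge1/8$. ∎

**Lemma 6.** *Let $0\le y\le1$, $\delta=1-\beta$ and $\omega=\min\{\delta,y/\delta\}$. Then*
$$|e_t(y)|\le C\min\{\delta^{-1},y^{-1/2}\}\,e^{-\omega t/16},\qquad|\pi_t(y)|\le Ce^{-\omega t/16}.$$

*Proof.* Let $\rho_1,\rho_2$ be the characteristic roots. They satisfy $\rho_1\rho_2=\beta$ and $(1-\rho_1)(1-\rho_2)=y$. The discriminant is $\delta^2-2y(1+\beta)+y^2$.

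Complex roots have modulus $\sqrt\beta\le1-\delta/2$. Real roots satisfy $\beta\le\rho_2\le\rho_1\le1$, and hence $\rho_1\le1-y/\delta$. We have $e_t=\sum_{i<t}\rho_1^i\rho_2^{t-1-i}$, which equals $(\rho_1^t-\rho_2^t)/(\rho_1-\rho_2)$ for distinct roots. There are three cases.

- If $y\le\delta^2/8$, the discriminant is at least $\delta^2/2$. So $|e_t|\le\sqrt2\,\delta^{-1}e^{-ty/\delta}$.
- If $\delta^2/8<y<2\delta^2$, both moduli are at most $1-\delta/8$. So $|e_t|\le t(1-\delta/8)^{t-1}\le C\delta^{-1}e^{-\delta t/16}$.
- If $y\ge2\delta^2$, the discriminant is at most $-y/2$. So $|e_t|\le Cy^{-1/2}e^{-\delta t/2}$.

The second bound follows from $\pi_t=\frac12(\rho_1^t+\rho_2^t)+\frac12(\delta-y)e_t$. ∎

The noise depends on the residual, and we control it through a leverage function. For $\tau>0$ put
$$F(v)=\frac{v^2}{1+v},\qquad\ell(x)=F(K/\tau)(x,x).$$
Note that $\ell(x)\le K(x,x)/\tau$.

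**Lemma 7.** *Let $V$ be spanned by characters, and let $\kappa,d\ge1$. Suppose that*

1. *$\lambda_1(K)\lesssim\kappa\tau$;*
2. *$\operatorname{tr}(\Pi_V\mathbf 1[K<\tau])=o(n)$;*
3. *$\|\ell\|_p\lesssim d$ for every fixed $p$;*
4. *$\kappa$, $d$ and $\sup_xK(x,x)/\tau$ are at most $m^C$.*

*Then $T_0(B)\lesssim\kappa+d/B$ and $T_1(B)\lesssim\sqrt\kappa+d/B$.*

*Proof.* Fix $\varepsilon\in(0,1)$ and a large constant $C_0$. Without momentum, take $T=\lceil m^\varepsilon(\kappa+d/B)\rceil$ and $\delta=1$. With momentum, take $T=\lceil m^\varepsilon(\sqrt\kappa+d/B)\rceil$ and $\delta=C_0/T$. In both cases set $\alpha=C_0\delta/(\tau T)$. Then $\alpha\lambda_1\le1$ for large $m$.

Every eigenvalue $\lambda\ge\tau$ has $\omega T\ge C_0$. By Lemma 6 and hypothesis 2, the first term of (11) has mean square at most a constant $C_1$ at all times. At time $T$ its mean square is at most $0.005$, if $C_0$ is large enough.

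For $y=\alpha\lambda$ and $1\le t\le T$, Lemma 6 gives
$$y^2e_t(y)^2\le C\,\frac y\delta\,\omega e^{-\omega t/8}\le\frac Ct\,\frac y\delta\min\Big\{1,\frac{Ty}\delta\Big\}\le\frac{C}{tT}F(\lambda/\tau).$$
Let $v_s(x)=\mathbb E\,r_s(x)^2$. Since martingale differences are orthogonal, the second term of (11) has mean square at most
$$\frac C{BT}\sum_{s<t}\frac{\mathbb E_x[(1+v_s)\ell]}{t-s}.\tag{12}$$

We show by induction that the risk stays below $C_1+1$. Suppose this holds before time $t$. Summing the updates, and using $|K(x,x')|\le\sup_xK(x,x)$ and $\mathbb Ef^*(x)^2=1$, gives for $s<t$
$$\sup_xv_s(x)\le2+2\big(\alpha T^2\sup_xK(x,x)\big)^2(C_1+2)\le m^{C}.$$
By Hölder's inequality,
$$\mathbb E_x[(1+v_s)\ell]\le\|\ell\|_p\,\|1+v_s\|_1^{1-1/p}\,\|1+v_s\|_\infty^{1/p}\le m^{\varepsilon/2}d$$
for a large enough fixed $p$. Hence (12) is at most $Cm^{-\varepsilon/2}\log m=o(1)$. This closes the induction and gives risk at most $0.01$ at time $T$. ∎

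## D Proof of Theorem 2

We show that $\operatorname{tr}K_l\lesssim m\lambda_1(K_l)$ in every layer. Summing over the layers then proves the trace bound. By (7) and Lemma 2,
$$\operatorname{tr}K_l\lesssim\max_{N,R}\ \psi(N,R)\,\operatorname{rank}(U_N)\,R .\tag{13}$$

*Layers $2\le l\le L$.* Since $NR\le m\min\{N,R\}$, the right side of (13) is $\lesssim m\Lambda(1)$. By Theorem 1, this is $\approx m\lambda_1(K_l)$.

*Last layer.* The rank of $K_{L+1}$ is at most $m+1$.

*First layer.* Here $\operatorname{rank}(U_N)\le C\min\{N,D\}$. Let $(N,R)$ attain (13) and put $N_0=\min\{N,R,D\}$. Then $\operatorname{tr}K_1\lesssim mN_0\psi(N,R)$.

Fix $\varepsilon\in(0,1)$ and let $N_1=\lceil m^{-\varepsilon}N_0\rceil$. Apply Lemma 3 to both signal kernels and the characters $z_1,\dots,z_{N_1}$, and let $\Pi$ project onto their span. The resulting projections satisfy $\|(I-Q)\Pi\|_2^2+\|(I-Q')\Pi\|_2^2=o(N_1)$. Hence
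$$\langle1,(Q\circ Q')1\rangle=\operatorname{tr}(QQ')\ge\|Q'Q\Pi\|_2^2\ge N_1/2 .$$
As in (9), $\lambda_1(K_1)\gtrsim N_1\psi(N_1,N_1)\ge m^{-\varepsilon}N_0\psi(N,R)$. Since $\varepsilon$ is arbitrary, the claim follows.

*Square-root diagonal preconditioners.* There are at most $Cm^2$ parameters, and $\operatorname{tr}H\le C$. Also $\lambda_1(H)\ge1$, because of the output bias. By Cauchy–Schwarz,
$$\operatorname{tr}K=\sum_i\frac{H_{ii}}{\sqrt{H_{ii}+\lambda}}\le C\min\{m,\lambda^{-1/2}\},\qquad\lambda_1(K)\ge\frac1{\sqrt{C+\lambda}} .$$
So $\operatorname{tr}K\le Cm\lambda_1(K)$ here too.

*Fixed preconditioners.* The trace bound gives $\lambda_{\lfloor n/2\rfloor+1}\lesssim(m/n)\lambda_1$. Lemma 5 then proves both step bounds.

*Schedules and averaging.* Given $f^*$, the mean residual at time $t$ is $-\mathcal R_tf^*$, where $\mathcal R_t$ is the ordered product of the contractions $I-\alpha_sK_s$ for $s<t$. Telescoping in the nuclear norm gives
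$$\|I-\mathcal R_t\|_*\le\sum_{s<t}\alpha_s\operatorname{tr}K_s\lesssim Tm .$$
The same bound holds for any convex combination $\mathcal R$ of these operators. The risk is at least $(\operatorname{tr}(\Pi_V\mathcal R)/n)^2$. Risk $0.01$ therefore requires $\|I-\mathcal R\|_*\ge0.9n$, so $T\gtrsim n/m$. The term $n/B$ again comes from Lemma 5. ∎

## E Proof of Theorem 3

The lower bounds follow from Theorem 1, (5) and Lemma 5.

For the upper bounds we apply Lemma 7 with $\tau=k^{-10}\Lambda(n)$, $\kappa=k^{10}\kappa_n$ and $d=k^{20}d_n$. Hypothesis 1 follows from Theorem 1, and hypothesis 2 from Lemma 4. For hypothesis 4, (5) gives $\kappa_n,d_n\le m^2$, and (7) gives $K(x,x)\lesssim m^2\psi(m,m)\le m^2\Lambda(n)$. It remains to bound the leverage.

Sum (7) over the layers, and separate the terms with $NR\le n$ from those with $NR>n$. This gives $K\preceq K'+K''$. By Appendix B.1 and (5),
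$$\operatorname{rank}K'\lesssim n,\qquad\sup_xK'(x,x)\lesssim n\Lambda(n),\qquad\|K''\|_p\lesssim\Lambda(n)\sqrt{d_n}.$$

Let $\phi,\phi',\phi''$ be finite-dimensional feature maps for $K,K',K''$. For matrices, $XX^\top\preceq YY^\top$ implies $X=YZ$ with $\|Z\|\le1$ (Douglas's lemma). Hence $\phi=Z'\phi'+Z''\phi''$ for contractions $Z',Z''$.

Let $\Sigma=\mathbb E\,\phi\phi^\top$ and $\Omega=\Sigma(\Sigma+\tau)^{-1}$. Then
$$\tau\ell(x)=\phi(x)^\top\Omega\,\phi(x)\le2K'(x,x)+2\phi''(x)^\top\Omega''\phi''(x),\qquad\Omega''=Z''^\top\Omega Z''.$$
Weyl's inequality gives
$$\|\Omega''\|_F^2\le\|\Omega\|_F^2\le\operatorname{rank}K'+\|K''\|_2^2/\tau^2\lesssim k^{20}d_n .$$
For an integer $p$, Cauchy–Schwarz on tensor powers gives
$$\mathbb E\big(\phi''^\top\Omega''\phi''\big)^p=\big\langle\Omega''^{\otimes p},\ \mathbb E(\phi''\phi''^\top)^{\otimes p}\big\rangle\le\|\Omega''\|_F^p\,\|K''\|_{2p}^p .$$
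Combining these bounds yields $\|\ell\|_p\lesssim k^{20}d_n$, which is hypothesis 3.

*Gauss–Newton.* Let $K^0$ be the kernel of plain SGD, for which $\Lambda(n)=1/n$. Then $K=K^0(K^0+1/n)^{-1}$, so $\lambda_1(K)\le1$ and $K(x,x)\le nK^0(x,x)\le Cn$. Lemma 4 for $K^0$ gives hypothesis 2 with $\tau=k^{-10}/2$. The other hypotheses hold with $\kappa=k^{10}$ and $d=k^{10}n$, since $\ell(x)\le K(x,x)/\tau$. The lower bound is $T\ge\max\{1,99n/B\}$. ∎

*Entries of Table 1.* The first three rows follow from the calculation behind (2).

For $\varphi=\mu^{-1/2}$, the expression maximized in $\Lambda(i)$ is at most $(Ri)^{-1/2}$, and $R\ge\max\{1,i/m\}$. For $\varphi=(\mu+1/M)^{-1}$, we have $\psi=M/(R(N+M))$, and the expression is at most $\min\{1,M/i\}$. Both bounds are attained, within a factor two, at $N=\min\{i,m\}$ and $R=i/N$. Thus
$$\Lambda(i)=\min\{i^{-1/2},\sqrt m/i\}\quad\text{and}\quad\Lambda(i)\approx\min\{1,M/i\},$$
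respectively. For each rule in the table, $\Lambda(i)\lesssim\Lambda(n)\sqrt{n/i}$ when $i\ge n$. Hence $d_n\approx n$.

## F Proof of Theorem 4

Let $R=\lfloor\sqrt m\rfloor$ and $\mathcal I=\{i:m/2<i\le m\}$. Apply Lemma 3 to $K_1^S$ and the characters $z_1,\dots,z_R$. Put $g_j=Qz_j$ and $\Delta(x)=\sum_j(g_j(x)-z_j)^2$. Then
$$\mathbb E\Delta\lesssim R^2/m\le1,\qquad\sup_x\sum_jg_j(x)^2\lesssim R,\qquad\sup_x\Delta\lesssim R .\tag{14}$$

Each $g_j$ lies in the range of $K_1^S$, so $g_j=\langle b_j,s_1\rangle$ for some $b_j\in\mathbb R^m$. On the first layer take
$$P^{-1}=\Big(\sum_jb_jb_j^\top\Big)\otimes\operatorname{diag}\big(\mathbf 1[i\in\mathcal I]/c_i\big),$$
with a zero entry for the bias. The resulting kernel is $K=\sum_{i\in\mathcal I,\,j\le R}(z_ig_j)^{\otimes2}$.

*Top eigenvalue.* The value $\lambda_1(K)$ is the supremum of $\|\sum_jq_jg_j\|^2$ over linear forms $q_j$ in $(z_i)_{i\in\mathcal I}$ with $\sum_j\|q_j\|^2=1$. The two coordinate sets are disjoint, so $\|\sum_jq_jz_j\|=1$. By the Cauchy–Schwarz, Hölder and Bonami inequalities,
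$$\Big\|\sum_jq_j(g_j-z_j)\Big\|^2\le\mathbb E\Big[\Delta\sum_jq_j^2\Big]\le2p\,\|\Delta\|_1^{1-1/p}\,\|\Delta\|_\infty^{1/p}.$$
Since $p$ is arbitrary, (14) gives $\lambda_1(K)\lesssim1$.

*Target mass.* Let $\tau=1/\log m$ and $E=\mathbf 1[K<\tau]$. From $(z_ig_j)^{\otimes2}\preceq K$ we get $\|E(z_ig_j)\|^2\le\tau$. Therefore
$$n^{-1}\operatorname{tr}(\Pi_VE)\le2\tau+2\,\mathbb E\Delta/R=o(1).$$

*Leverage.* By (14), $\ell(x)\le K(x,x)/\tau\lesssim|\mathcal I|R=n$.

Lemma 7 with $\kappa=1$ and $d=n$ gives $T_0(B)\lesssim1+n/B$. Lemma 5 gives the matching lower bound. ∎
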